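\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}

\title{\LARGE \bf Exact Message Lengths of Regular Broadcast Protocols for
Multi-agent Optimization with Unknown Activation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a heterogeneous network wake up at different, and usually unknown,
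rates. We ask how many real numbers each must broadcast in order to minimize a
sum of smooth strongly convex costs on $\R^d$ plus a convex regularizer known
to one agent $l$. An active agent sees only the latest message of each
neighbor, and one protocol must converge in mean for all activation rates. We
answer this exactly for \emph{regular} protocols: those that are
time-invariant, have finite-dimensional states and, on quadratic test
problems, vanish and are differentiable at the origin. On every connected
graph, message lengths are feasible if and only if each is at least $d$ and
every vertex cut $S$ avoiding $l$ broadcasts at least $(|S|+1)d$ numbers. We
also determine the feasible lengths without a regularizer. In particular, one
vector per agent, the budget of the HIPPO algorithm, suffices in this class
only when $l$ is adjacent to every other agent. The matching protocol is
designed from the graph, uses network coding, and converges linearly in mean
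square.
\end{abstract}

\section{INTRODUCTION}
Large networks mix fast and slow devices, and the speed of a device is rarely
known when an algorithm is deployed. This motivates protocols in which each
agent acts on its own clock, reads what its neighbors last sent, and
broadcasts a short message. Ideally, the parameters would not depend on the
clocks, and the messages would be no longer than in a synchronous method. We
show that these two goals conflict and determine the trade-off.

The agents of a connected undirected graph cooperate to solve
\begin{align}
\underset{x\in\R^d}{\mathrm{minimize}}\ \Big\{\sum_{i=1}^m f_i(x)+g(x)\Big\}.
\label{prob}
\end{align}
Here $m\ge2$, the smooth strongly convex cost $f_i$ is known only to agent $i$,
and the convex regularizer $g$ is known only to agent $l$.

Synchronous methods such as EXTRA \cite{extra} solve the case $g=0$ while
broadcasting one vector in $\R^d$ per agent and round. Li, Voulgaris and
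Freris \cite{hippo} proposed HIPPO, a primal-dual method for (\ref{prob}) with
the same budget, in which randomly activated agents take gradient or Newton
steps on buffered messages; see also \cite{druid}. They state that it converges
linearly in expectation on every connected graph and for all positive
activation probabilities, with parameters that do not depend on those
probabilities. Our subject is how much of this guarantee any such protocol can
deliver.

Other asynchronous methods give up one of these features. Randomized splitting
methods \cite{iutzeler,arock} attach variables to the edges, so that an agent's
traffic grows with its degree. The method of \cite{wu} also communicates edge
multipliers, and scales its steps by the activation probabilities. The
one-vector methods of \cite{delayfree} have delay-free parameters but converge
to an approximate solution. The method of \cite{dave} is exact and has
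delay-free parameters, but it needs a server.

The closest limitations known to us concern other resources or models. In a
class of linear synchronous methods, one stored vector per agent is not enough
\cite{canonical}. Synchronous methods that tolerate arbitrary initialization
can send one vector if their states may grow without bound \cite{healing}. For
one-shot equality testing by local broadcast, cuts and dominating sets bound
the number of bits \cite{equality}. We are not aware of an earlier
characterization of the message lengths needed under unknown activation rates.

\noindent\textbf{Contributions}:
\begin{itemize}
\item We prove that a regular protocol that converges in mean for all
activation rates must broadcast at least $d$ numbers at each agent, and at least
$(|S|+1)d$ on each vertex cut $S\not\ni l$ (Theorem~\ref{thm:lower}). The two
hypotheses are made precise in Definitions~\ref{def:reg} and~\ref{def:exact}.
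Newton steps, knowledge of the graph and diverging internal states are allowed.
\item We construct a protocol for every choice of lengths that satisfies these
inequalities (Theorem~\ref{thm:upper}). Its mean-square error decays by the
factor $1-cp_{\min}/\kappa$ per round. Here $p_{\min}$ is the least activation
probability, $\kappa$ is the condition number, and $c>0$ depends on neither.
The two theorems also give the exact feasible set when $g=0$.
\item For regular protocols, we deduce that one vector per agent is feasible
only when $l$ is adjacent to all other agents. Otherwise the least common
length is $d+\lceil d/k\rceil$, where $k$ is the size of a smallest vertex cut
avoiding $l$ (Corollary~\ref{cor}). The guarantee stated for HIPPO therefore
fails on general graphs, and no regular method with its budget can restore it.
\end{itemize}

\noindent\textbf{Notation}: We write $[m]=\{1,\dots,m\}$, and
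$a(U)=\sum_{i\in U}a_i$ for $U\subseteq[m]$. The graph is $\mathcal G$, the
neighbors of $i$ form the set $\N_i$, and $\N_i^+=\N_i\cup\{i\}$. The agents
outside $U$ with a neighbor in $U$ form the set $\partial U$. A set $U$ is
\emph{dominating} if $U\cup\partial U=[m]$. A \emph{vertex cut} is a set whose
removal leaves at least two components. For a matrix partitioned by agents,
$M_{UU}$ is the principal submatrix on $U$, and $\Pi_i$ is the projection on
block $i$. Vertical stacking is written $[u;z]$, and
$\mathbf{prox}_{g}(x)=\operatorname{argmin}_v\{g(v)+\frac12\norm{v-x}^2\}$.

\section{PRELIMINARIES}
\subsection{Broadcast protocols}
We use the buffer model of \cite{hippo}. Agent $i$ has a state $s_i$ of any
finite dimension. Its message $y_i=c_i(s_i)\in\R^{r_i}$ is stored in the buffers
of its neighbors, starting with the message of its initial state. When active,
it performs
\begin{align*}
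s_i\leftarrow\Phi_i\big(s_i,(y_j)_{j\in\N_i}\big)
\end{align*}
and broadcasts its new message, which overwrites the old one. An inactive agent
keeps its state. The estimate of agent $i$ is $x_i=o_i(s_i,(y_j)_{j\in\N_i})$.

The initial state and the maps $c_i,\Phi_i,o_i$ may depend in any way on
$\mathcal G$, $l$, $d$, $f_i$, the curvature bounds $m_f,M_f$ of
Assumption~\ref{a1} and, if $i=l$, on $g$. They may not depend on time or on the
activation probabilities. We call $r=(r_1,\dots,r_m)$ the \emph{message
lengths} and $e_i=r_i-d$ the \emph{excess} of agent $i$.

\subsection{Problem formulation}
The lower bound needs only independent Poisson clocks. Equivalently, one agent
is active in each round, drawn independently from a probability vector $p>0$.
It also needs only two families of test problems, indexed by
$b=[b_1;\dots;b_m]$. In both, $f_i(x)=\frac{m_f}{2}\norm{x-b_i}^2$.
\begin{itemize}
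\item In $\mathsf P_0$, $g=0$, so that $x^\star=\frac1m\sum_ib_i$.
\item In $\mathsf P_1$, $g$ is the indicator of $\{b_l\}$, so that $x^\star=b_l$.
\end{itemize}

\begin{definition}\label{def:reg}
A protocol is \emph{regular} if, on each test family to which it is applied,
the initial states and the maps $c_i,\Phi_i,o_i$ vanish at the origin and are
differentiable there, jointly in $b_i$ and their arguments.
\end{definition}

\begin{definition}\label{def:exact}
A protocol is \emph{exact} on a test family if for every $p>0$ there is a
sequence $\epsilon_t\to0$ such that
$\E\norm{x_i^t-x^\star}\le\epsilon_t\norm b$ for all $i$, $t$ and $\norm b\le1$.
\end{definition}

A method that starts from zero and combines gradient, Newton and proximal steps
with constant coefficients is linear on the test problems, hence regular. For
linear protocols, exactness just means $\E\norm{x_i^t-x^\star}\to0$ for every
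$b$ and every $p>0$. No rate is required, and neither the states nor the
messages have to converge.

\subsection{Cut conditions}
The answer is expressed by two conditions on $r$.
\begin{itemize}
\item[(C0)] All $e_i\ge0$, and there are integers $a_i\ge0$ with $a([m])=d$ and
\begin{align}
a(U)\le e(\partial U)\quad\text{for all non-dominating }U.\label{cut}
\end{align}
\item[(C1)] All $e_i\ge0$, and $e(S)\ge d$ for every vertex cut $S\not\ni l$.
\end{itemize}
Condition (C1) is exactly (C0) with $a_l=d$. Indeed, if $U\ni l$ is
non-dominating, then $\partial U$ is a vertex cut avoiding $l$. Conversely,
given such a cut $S$, the component $U$ of $l$ in $\mathcal G-S$ is
non-dominating and has $\partial U\subseteq S$.

\section{ALGORITHMIC DEVELOPMENT}
Suppose that (C0) holds, with $a_l=d$ if there is a regularizer. Agent $i$
stores and broadcasts $[u_i;z_i]$, where $u_i\in\R^d$ and $z_i\in\R^{e_i}$. The
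vectors $u_i$ follow a decentralized gradient iteration. Such an iteration is
biased when the agents evaluate their gradients at different points, so we use
the $z_i$ to distribute a common point.

\subsection{Coded relaying}
Assign each coordinate of $\R^d$ to an agent, giving $a_i$ coordinates to agent
$i$. Define $\theta\in\R^d$ by reading each coordinate from the vector $u_i$ of
its agent. If $a_l=d$, then $\theta=u_l$. We call the entries of $\theta$
\emph{source symbols} and those of $z=[z_1;\dots;z_m]$ \emph{relay symbols}.
Every symbol is held by one agent.

\begin{lemma}\label{lem:code}
Under (C0), there are matrices $\Gamma,\Gamma_0,D_1,\dots,D_m$ with
$\norm\Gamma\le\frac12$ and the following properties. Both $D_i[\theta;z]$ and
the $i$-th block of $\Gamma z+\Gamma_0\theta$ involve only symbols held in
$\N_i^+$. Moreover, with $E=(I-\Gamma)^{-1}\Gamma_0$,
\begin{align}
D_i[\theta;E\theta]=\theta\quad\text{for all }i\text{ and }\theta.\label{decode}
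\end{align}
\end{lemma}

This is the algebraic multicast construction of Koetter and M\'edard \cite{km},
with capacities on the nodes. The proofs of all numbered results are in the
Appendix.

Let $E_i$ be the rows of $E$ that belong to agent $i$, and let
$(Lu)_i=\sum_{j\in\N_i}(u_i-u_j)$. Given $\mu,\tau>0$, agent $i$ can compute the
following from its buffer:
\begin{subequations}\label{local}
\begin{align}
x_i&=D_i[\theta;z],\\
\varepsilon_i&=(z-\Gamma z-\Gamma_0\theta)_i,\\
\psi_i&=(Lu)_i-\mu E_i^\top\varepsilon_i+\tfrac{\tau}{M_f}\nabla f_i(x_i).
\label{psi}
\end{align}
\end{subequations}
Algorithm~1 moves along these directions and uses $x_i$ as the estimate.

\begin{algorithm}[t]
\caption{Coded broadcast protocol}
Start from $u=0$, $z=0$. Parameters: $\mu,\tau,h>0$.
\begin{algorithmic}[1]
\For{$t=0,1,2,\ldots$}
\For{each active agent $i$, in parallel}
\State Evaluate (\ref{local}) on the buffered messages.
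\State $z_i\gets z_i-h\varepsilon_i$, \quad $u_i\gets u_i-h\psi_i$.
\If{$i=l$}
\State $u_l\gets\mathbf{prox}_{(h\tau/M_f)g}(u_l)$.
\EndIf
\State Broadcast $[u_i;z_i]$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
A decoder may combine symbols of very different ages and amplify their
disagreement. The term $-\mu E_i^\top\varepsilon_i$ in (\ref{psi}) compensates
for this. It vanishes at a fixed point, and it makes the iteration contract in
a norm that separates over the agents. As a result, the parameters need not
depend on $p$.
\end{remark}

\subsection{Operator form}
Put $v=[u;z]$ and $\langle v,v'\rangle_\mu=u^\top u'+\mu z^\top z'$. Let
$\mathcal T$ be the map that applies the update of Algorithm~1 at all agents at
once. In an asynchronous round, the blocks of the active agents are replaced by
those of $\mathcal Tv$, and the other blocks are kept.

\section{ANALYSIS}
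We first show that Algorithm~1 converges, and then that its messages cannot be
shortened.

\begin{assumption}\label{a1}
Each $f_i$ is $m_f$-strongly convex with an $M_f$-Lipschitz gradient, where
$0<m_f\le M_f$. We set $\kappa=M_f/m_f$.
\end{assumption}
\begin{assumption}\label{a2}
The regularizer $g:\R^d\to\R\cup\{+\infty\}$ is a closed proper convex function.
\end{assumption}

\begin{lemma}\label{lem:contract}
Let Assumptions~\ref{a1}--\ref{a2} hold. Suppose that either (C1) holds, or
(C0) holds and $g=0$. There are $\mu,\tau,h>0$ and $c\in(0,1)$, depending only
on $\mathcal G,l,d,r$, such that for all $v,v'$,
\begin{align*}
\norm{\mathcal Tv-\mathcal Tv'}_\mu^2\le(1-c/\kappa)\norm{v-v'}_\mu^2 .
\end{align*}
At the unique fixed point $v^\star$, every $x_i$ equals the solution $x^\star$
of (\ref{prob}).
\end{lemma}

\begin{theorem}\label{thm:upper}
In the setting of Lemma~\ref{lem:contract}, suppose that in each round,
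conditionally on the past, agent $i$ is active with probability $p_i>0$. Several
agents may be active together. Then Algorithm~1 satisfies
\begin{align*}
\E\norm{x_i^t-x^\star}^2\le\frac{C}{p_{\min}}
\Big(1-\frac{c\,p_{\min}}{\kappa}\Big)^t\norm{v^\star}^2,
\end{align*}
where $C$ depends only on $\mathcal G,l,d,r$. The protocol is regular and exact
on $\mathsf P_0$, and under (C1) also on $\mathsf P_1$.
\end{theorem}

The converse rests on a fact about random block updates. If some agents
integrate a signal that only the others can correct, then making the others
slow causes an overshoot. The next lemma turns this into a rank inequality.

\begin{lemma}\label{lem:rank}
Let $A$ be a real square matrix whose rows and columns are partitioned in the
same way into $m$ blocks, and let $T_i=I-\Pi_iA$. Suppose that for every $s$ and
every probability vector $p>0$,
\begin{align*}
\E\,\dist(T_{i_t}\cdots T_{i_1}s,\ \ker A)\to0,
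\end{align*}
where $i_1,i_2,\dots$ are independent with law $p$. Then $A$ has $\rank A$
linearly independent rows, $k_i$ of them in block $i$, such that
\begin{align}
\rank A_{UU}\ge k(U)\quad\text{for all }U\subseteq[m].\label{rank}
\end{align}
\end{lemma}

In particular, if $A$ is invertible, then so is every $A_{UU}$. Stability of the
expected dynamics for all $p$ would not give this, as small multiples of
saddle-point matrices show. The proof passes to a limit of zero-free
polynomials, a device familiar from the theory of stable polynomials
\cite{cosw}.

\begin{theorem}\label{thm:lower}
Consider a regular protocol with message lengths $r$ on a connected graph with
$m\ge2$.
\begin{itemize}
\item[(i)] If it is exact on $\mathsf P_0$, then (C0) holds.
\item[(ii)] If it is exact on $\mathsf P_0$ and $\mathsf P_1$, then (C1) holds.
\end{itemize}
\end{theorem}

Call $r$ \emph{feasible} if some regular protocol with these lengths is exact on
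both families. By the two theorems, this is equivalent to (C1). Lengths that
suffice for the test problems thus suffice for linear convergence on all of
(\ref{prob}).

\begin{corollary}\label{cor}
For regular protocols, the following hold.
\begin{itemize}
\item[(a)] The lengths $r_i=d$ are feasible if and only if $l$ is adjacent to
every other agent. For $\mathsf P_0$ alone, they suffice if and only if some
agent is adjacent to all others.
\item[(b)] If $l$ has a non-neighbor, the least feasible common length is
$d+\lceil d/k\rceil$, where $k$ is the least size of a vertex cut avoiding $l$.
\item[(c)] Positive multiples $r_i$ of $d$ are feasible if and only if
$\{l\}\cup\{i:r_i\ge2d\}$ is a connected dominating set. With the best choice
of $l$, the least total number of vectors is $m-1+\gamma_c$, where $\gamma_c$ is
the least size of such a set.
\end{itemize}
\end{corollary}

\begin{remark}
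Fix the parameters of \cite[Algorithm~1]{hippo} and each agent's choice between
gradient and Newton steps. The resulting protocol is linear on the test problems
and has $r_i=d$. If $l$ has a non-neighbor, it therefore fails to converge in
mean for some $p>0$ and some test problem. If every agent has a non-neighbor,
this already happens with $g=0$. Hence the conclusion of
\cite[Corollary~1]{hippo} does not hold for that algorithm. Its proof lets an
active agent update the multipliers on its edges. This would also change the
dual variables of its inactive neighbors, which the algorithm leaves fixed.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} does not cover time-varying steps, discrete handshakes
such as synchronizers, or receivers that process messages while inactive. It
concerns convergence in mean, and we make no claim about protocols that converge
only almost surely. Algorithm~1 needs a design phase that knows the graph, and
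we have not optimized its constant $c$.
\end{remark}

\section{EXAMPLES}
Corollary~\ref{cor} gives the following least common message lengths.
\begin{center}
\begin{tabular}{ll}
\hline
Graph & Length\\
\hline
Complete graph, or star centered at $l$ & $d$\\
Hypercube of dimension $n\ge2$ & $d+\lceil d/n\rceil$\\
Cycle with $m\ge4$ & $d+\lceil d/2\rceil$\\
Tree in which $l$ has a non-neighbor & $2d$\\
\hline
\end{tabular}
\end{center}

The regularizer has a cost of its own. On the $4$-cycle, the only nonempty
non-dominating sets are singletons. By (C0), the least common length for $g=0$
is $d+\lceil d/8\rceil$, compared with $d+\lceil d/2\rceil$ in general.

Not knowing the rates also has a cost. On the path $1,\dots,5$, take
$r=(d,d,2d,d,d)$. Applying (\ref{cut}) to $\{1\}$, $\{5\}$, $\{2,3\}$ and
$\{3,4\}$ forces $a=0$, so (C0) fails. Yet these lengths solve $\mathsf P_0$ for
any \emph{given} $p$. Let $B$ be the signed incidence matrix, and use
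\begin{align*}
x\gets x-h(x-b+B^\top\lambda),\qquad\lambda\gets\lambda+hBx .
\end{align*}
Agents $2$ and $4$ broadcast $x_2$ and $x_4$. The other agents update and
broadcast the multipliers of their edges. Let
$A=\left[\begin{smallmatrix}I&B^\top\\-B&0\end{smallmatrix}\right]$ and
$P=\sum_ip_i\Pi_i$. An eigenvector $v=[x;\lambda]$ of $PA$ has $x\neq0$, because
$B^\top$ is injective. Its eigenvalue has real part
$\norm x^2/(v^*P^{-1}v)>0$. Hence there is $Z\succ0$ with $ZPA+A^\top PZ=I$. In
one round, the expectation of $v^\top Zv$ for the error $v$ changes by
$(-h+O(h^2))\norm v^2$. A small enough $h$, depending on $p$, therefore gives
mean-square convergence.

\appendix

\textit{Proof of Lemma~\ref{lem:code}}: Form a digraph on the symbols, with an
arc from each symbol to every relay symbol held by a neighbor of its holder. Let
the entries of $\Gamma$ and $\Gamma_0$ on these arcs be free, and set the other
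entries to zero.

Fix $i$, and let a set $Z$ of symbols meet every path from a source symbol to a
symbol held in $\N_i^+$. Paths of length zero are included. Let $U$ be the set of
agents holding a symbol that can be reached from a source symbol by a path
disjoint from $Z$. Then $U\cap\N_i^+=\emptyset$, so $U$ is non-dominating. The
set $Z$ contains all relay symbols of $\partial U$ and all source symbols held
outside $U$. By (\ref{cut}),
\begin{align*}
|Z|\ge e(\partial U)+d-a(U)\ge d .
\end{align*}
Menger's theorem now gives $d$ disjoint paths from the source symbols to symbols
held in $\N_i^+$.

Consider the $d\times d$ minor of $[I;E]$ whose rows are the ends of these paths.
It is a rational function of the free entries. If the entries on the paths are
$1$ and the rest are $0$, then $\Gamma$ is nilpotent and the minor is $\pm1$. The
minor is therefore not identically zero. A generic small choice of the entries
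makes all $m$ minors nonzero and gives $\norm\Gamma\le\frac12$. Inverting the
corresponding submatrices defines the $D_i$. \QEDB

\medskip
\textit{Proof of Lemma~\ref{lem:contract}}: For the contraction estimate, let
$v,u,z,\theta,x_i,\varepsilon,\psi$ denote differences between the values at two
points. Let $w_i$ be the corresponding difference of $\nabla f_i(x_i)/M_f$. Put
\begin{align*}
\delta=z-E\theta,\qquad\tilde u_i=u_i-\theta,\qquad\xi_i=D_i[0;\delta].
\end{align*}
Then $\varepsilon=(I-\Gamma)\delta$, and $x_i=\theta+\xi_i$ by (\ref{decode}).
Since $\tilde u$ is linear in $u$ and vanishes on $\ker L$, there is $c_1>0$ with
$u^\top Lu\ge c_1\norm{\tilde u}^2$. Choose $c_2$ with
$\norm\xi^2\le c_2\norm\delta^2$.

Let $\Delta=[\psi;\varepsilon]$. Since $z_i-E_iu_i=\delta_i-E_i\tilde u_i$,
\begin{align*}
\langle v,\Delta\rangle_\mu=u^\top Lu+\mu\delta^\top\varepsilon
-\mu\sum_i(E_i\tilde u_i)^\top\varepsilon_i+\tau u^\top w .
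\end{align*}
From $\norm\Gamma\le\frac12$ we get
$\delta^\top\varepsilon\ge\frac12\norm\delta^2$ and
\begin{align*}
\Big|\sum_i(E_i\tilde u_i)^\top\varepsilon_i\Big|
&\le\tfrac32\norm E\,\norm{\tilde u}\,\norm\delta\\
&\le\tfrac14\norm\delta^2+\tfrac94\norm E^2\norm{\tilde u}^2 .
\end{align*}
Strong convexity and cocoercivity give
$x^\top w\ge\frac1{2\kappa}\norm x^2+\frac12\norm w^2$. Since $u=x+\tilde u-\xi$,
\begin{align*}
u^\top w\ge\tfrac1{2\kappa}\norm x^2+\tfrac14\norm w^2
-2\norm{\tilde u}^2-2c_2\norm\delta^2 .
\end{align*}
Combining these bounds,
\begin{align*}
\langle v,\Delta\rangle_\mu\ge{}&\big(c_1-\tfrac94\mu\norm E^2-2\tau\big)
\norm{\tilde u}^2\\
&+\big(\tfrac\mu4-2c_2\tau\big)\norm\delta^2+\tfrac\tau4\norm w^2
+\tfrac\tau{2\kappa}\norm x^2 .
\end{align*}
Choose $\mu$, and then $\tau$, so that both brackets are positive.

Since $Lu=L\tilde u$, the vector $\Delta$ is a fixed linear function of
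$(\tilde u,\delta,w)$. Since $\theta=x_1-\xi_1$, the vector $v$ is a fixed linear
function of $(\tilde u,\delta,x)$. As $\kappa\ge1$, there is $h\in(0,\frac12]$,
independent of the costs, with
\begin{align*}
\langle v,\Delta\rangle_\mu\ge h\norm\Delta_\mu^2+\tfrac h\kappa\norm v_\mu^2 .
\end{align*}
Hence $\norm{v-h\Delta}_\mu^2\le(1-2h^2/\kappa)\norm v_\mu^2$. The proximal step is
nonexpansive in this norm, so we may take $c=2h^2$.

At the fixed point, $\varepsilon=0$. Thus $z=E\theta$ and $x_i=\theta$ for all
$i$. Summing the equations for the $u_i$ cancels the Laplacian and leaves
$0\in\sum_i\nabla f_i(\theta)+\partial g(u_l)$. Either $g=0$ or $u_l=\theta$, so
$\theta=x^\star$. \QEDB

\medskip
\textit{Proof of Theorem~\ref{thm:upper}}: We use the usual weighting by inverse
probabilities \cite{iutzeler,hippo}. Let
$V^t=\sum_ip_i^{-1}\norm{\Pi_i(v^t-v^\star)}_\mu^2$. Conditionally on the past,
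the expectation of $V^{t+1}$ equals
\begin{align*}
V^t+\norm{\mathcal Tv^t-v^\star}_\mu^2-\norm{v^t-v^\star}_\mu^2
\le\big(1-\tfrac{c\,p_{\min}}{\kappa}\big)V^t .
\end{align*}
The bound follows because $x_i^t-x^\star$ is a fixed linear function of
$v^t-v^\star$. On the test problems the protocol is linear and $v^\star$ is linear
in $b$, which gives regularity and exactness. \QEDB

\medskip
\textit{Proof of Lemma~\ref{lem:rank}}: For $w\in\mathbb C^m$, define
\begin{align*}
\chi(w)=\det\Big(I+\sum_iw_i\Pi_iA\Big).
\end{align*}
Each $T_i$ is the identity on $\ker A$, so it induces a map $\hat T_i$ on the
quotient by $\ker A$. By hypothesis,
$\E\norm{\hat T_{i_t}\cdots\hat T_{i_1}}\to0$ for every $p>0$.

\emph{Step 1: a zero-free region.} We claim that
\begin{align}
\chi(w)\ne0\quad\text{if}\quad\sum_i|w_i|<\Big|1+\sum_iw_i\Big|.\label{free}
\end{align}
Put $q_i=w_i/(1+\sum_jw_j)$. Then $\sum_i|q_i|<1$, so some probability vector has
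$p_i>|q_i|$ for all $i$. Expanding the power gives
\begin{align*}
\Big\lVert\Big(\sum_iq_i\hat T_i\Big)^t\Big\rVert
\le\E\norm{\hat T_{i_t}\cdots\hat T_{i_1}}\to0 .
\end{align*}
On $\ker A$, the map $\sum_iq_iT_i$ is multiplication by $\sum_iq_i\neq1$. Hence
$I-\sum_iq_iT_i$ is invertible. It equals
$(I+\sum_iw_i\Pi_iA)/(1+\sum_jw_j)$, which proves (\ref{free}).

\emph{Step 2: choice of the rows.} For uniform $p$, the hypothesis gives
$(I-A/m)^t\to0$ on the quotient. So $A$ is invertible there and has exactly
$\rank A$ nonzero eigenvalues, counted with multiplicity. Thus $\chi(t,\dots,t)$
has degree $\rank A$, and $\chi$ contains a monomial $\prod_iw_i^{k_i}$ with
$k([m])=\rank A$. Its coefficient is the sum of the principal minors of $A$ with
$k_i$ indices in block $i$. One of these minors is nonzero, and we take its rows.

\emph{Step 3: slowing the agents outside $U$.} For $\omega\in(0,1)^m$, let
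$\chi_U(t,\zeta)$ be $\chi$ evaluated at $w_i=t\omega_i$ for $i\in U$ and
$w_i=\zeta\omega_i$ otherwise. The coefficient of
$t^{k(U)}\zeta^{k([m]\setminus U)}$ is a nonzero polynomial in $\omega$. Fix
$\omega$ at which it does not vanish. Then $\chi_U$ has degree $n\ge k(U)$ in $t$,
with a leading coefficient $\pi(\zeta)\not\equiv0$.

By (\ref{free}), $\chi_U(t,\zeta)\neq0$ whenever $t>0$ and $|\zeta|<1/(2m)$. On
this disc, $t^{-n}\chi_U(t,\cdot)\to\pi$ uniformly as $t\to\infty$. By Hurwitz's
theorem, a uniform limit of zero-free holomorphic functions on a disc is
zero-free or identically zero. Hence $\pi(0)\ne0$, and $\chi_U(t,0)$ has degree
$n$. Its leading coefficient is a combination of minors of $A_{UU}$ of order $n$.
Therefore $\rank A_{UU}\ge n\ge k(U)$. \QEDB

\medskip
\textit{Proof of Theorem~\ref{thm:lower}}: We work with $\mathsf P_0$ for (i) and
with $\mathsf P_1$ for (ii). Step~5 uses exactness on $\mathsf P_0$ in both cases.
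A vector in block $i$ is identified with the state that is zero in all other
blocks.

\emph{Step 1: linearization.} We pass to derivatives, as is done for averaging in
\cite{ot}. Append $b_i$ to the state of agent $i$, and let $\beta_i$ read it off.
Differentiation at the origin gives initial states $J_ib_i$, messages $C_is_i$,
estimates $O_is$ and updates $T_i=I-\Pi_iM$, with these properties.
\begin{itemize}
\item[(L1)] For $j\ne i$, the block $M_{ij}$ and the $j$-th block of $O_i$ vanish
on $\ker C_j$. They are zero if $j\notin\N_i$.
\item[(L2)] $\beta_iJ_i=I$, and $\beta_iM_{ij}=0$ for all $j$.
\item[(L3)] For $i\neq l$, the matrices $J_i,C_i,M_{ii}$ are the same for both
families.
\end{itemize}
For $\mathsf P_0$, put $X_is=\beta_is_i/m$. For $\mathsf P_1$, put
$X_ls=\beta_ls_l$, and $X_i=0$ for $i\ne l$. With $X=\sum_iX_i$, we have
$x^\star=XJb$ and $X_iM=0$.

Write $T_\omega$ for the product along a finite activation sequence $\omega$,
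possibly empty, and $T^{(t)}$ for the random product over $t$ rounds. Apply
Definition~\ref{def:exact} to $\rho b$, divide by $\rho$, and let
$\rho\downarrow0$. For fixed $t$ the expectation is a finite sum, so the chain
rule gives $\E\norm{O_iT^{(t)}Jb-XJb}\le\epsilon_t\norm b$.

\emph{Step 2: reachable and unobservable states.} Let $R$ be the span of all
$T_\omega Jb$. Every $\omega$ has positive probability, so conditioning and
linearity give
\begin{align}
\E\norm{O_iT^{(t)}s-Xs}\to0\quad\text{for all }s\in R,\ p>0.\label{conv}
\end{align}
The space $R$ is spanned by the vectors $J_ib_i$ and $\Pi_iMs=s-T_is$ with
$s\in R$. Each lies in one block, so $R=\bigoplus_iR_i$ with $R_i$ in block $i$.
Define
\begin{align*}
K=\{s\in R:O_iT_\omega s=0\text{ for all }i,\omega\},\quad K_i=K\cap R_i .
\end{align*}
By (\ref{conv}), $X$ vanishes on $K$. If $s\in K$, then $\Pi_iMs=s-T_is\in K_i$.
Hence $M$ induces a map $\bar M$ on $\bar R=\bigoplus_i\bar R_i$, where
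$\bar R_i=R_i/K_i$. The maps $T_i,O_i,X_i$ also descend to $\bar R$, and we keep
their names.

Call agent $j$ \emph{silent} in $s\in\bar R$ if $s_j$ has a representative in
$\ker C_j$. This amounts to at most
\begin{align*}
\bar r_j=r_j-\dim C_jK_j
\end{align*}
linear equations on $s_j$. By (L1), a silent agent $j$ contributes nothing to
$(\bar Ms)_i$ or $O_is$ for $i\neq j$.

\emph{Step 3: fixed points.} Let $\F=\ker\bar M$. Its elements are fixed by every
$T_i$, so (\ref{conv}) gives
\begin{align}
O_is=Xs\quad\text{for all }i\text{ and }s\in\F.\label{sound}
\end{align}
We claim that for $s\in\F$,
\begin{align}
\text{all of }\N_i^+\text{ silent}\ \Longrightarrow\ s_i=0\text{ and }Xs=0.
\label{silent}
\end{align}
Indeed, in this case $\Pi_is\in\F$, and $O_j\Pi_is=0$ for any $j\ne i$. By
(\ref{sound}), all estimates of the fixed point $\Pi_is$ vanish. Its
representatives in $R_i$ thus lie in $K_i$, so $s_i=0$. Then $Xs=O_is=0$.

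Next, choose $n$ such that sequences of length at most $n$ suffice in the
definition of $K$. For $s\in\bar R$, let $\Lambda s$ list the vectors
$O_iT_\omega s-Xs$ over all $i$ and all $\omega$ of length at most $n+1$. If
$\Lambda s=0$, then $s-T_js$ is represented in $K\cap R_j$ for each $j$, so
$s\in\F$. Together with (\ref{sound}), this gives $\ker\Lambda=\F$. Each $\omega$
follows round $t$ with a fixed positive probability, independently of the past.
Hence (\ref{conv}) implies
\begin{align}
\E\norm{\Lambda T^{(t)}s}\to0\quad\text{for all }s\in\bar R,\ p>0.\label{attract}
\end{align}

\emph{Step 4: the rank inequalities.} Let $\bar R^0=\bigcap_i\ker X_i\subseteq\bar R$.
This is a direct sum of subspaces of the blocks, and it contains the range of
$\bar M$. A trajectory from $s$ stays in $s+\bar R^0$. By (\ref{attract}), this
affine space is at distance zero from $\F$, so it meets $\F$. Therefore
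$\bar R=\F+\bar R^0$. It follows that $X\F=\R^d$, and that the restriction $A$ of
$\bar M$ to $\bar R^0$ has $\rank A=\rank\bar M$.

On $\bar R^0$, the kernel of $\Lambda$ is $\ker A$. By (\ref{attract}),
Lemma~\ref{lem:rank} applies to $A$, in any bases of the blocks. The selected rows
are also independent rows of $\bar M:\bar R\to\bar R^0$, and their number is
$\rank\bar M$. So $\F$ is defined by these equations alone, with $k_i$ of them at
agent $i$.

Put $\sigma_i=\dim\bar R_i-k_i$. Then $\sigma([m])=\dim\F$, and (\ref{rank}) gives
\begin{align}
\dim\ker\bar M_{UU}\le\sigma(U).\label{null0}
\end{align}
For $\mathsf P_1$, the space $\bar R^0$ has codimension $d$ in block $l$. In that
case (\ref{rank}) also gives
\begin{align}
\dim\ker A_{UU}\le\sigma(U)-d\quad\text{if }l\in U.\label{null1}
\end{align}

\emph{Step 5: private data take up $d$ coordinates.} Let $i$ be any agent for
$\mathsf P_0$, or any agent other than $l$ for $\mathsf P_1$. We show that
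\begin{align}
e_i\ge0\quad\text{and}\quad\bar r_i-\sigma_i\le e_i.\label{excess}
\end{align}
Let $N=M_{ii}$, and let $Q$ be the span of the vectors $N^jJ_ib_i$ with $j\ge0$.
Let
\begin{align*}
H=\{s\in Q:C_iN^js=0\text{ for all }j\ge0\}.
\end{align*}
We have $Q\subseteq R_i$. By (L3), $Q$ also lies in the reachable space of
$\mathsf P_0$. Start the linearized protocol for $\mathsf P_0$ from $s\in H$. Agent
$i$ sends only zeros, so the other agents keep zero states and estimates. By
(\ref{conv}) for $\mathsf P_0$, we get $\beta_is=0$.

For a quotient $V$ of $N$-invariant subspaces, let $\nu(V)$ be the dimension of the
kernel of the induced map. It equals the dimension of the cokernel. Hence $\nu$
does not increase on passing to an invariant subspace or to a quotient. Also
$\nu(V)\le\nu(V')+\nu(V/V')$ for invariant $V'\subseteq V$.

The map $\beta_i$ sends $Q$ onto $\R^d$ and vanishes on $H+NQ$, so $\nu(Q/H)\ge d$.
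If $Ns\in H$ and $C_is=0$ for some $s\in Q$, then $s\in H$. So $C_i$ is injective on
the kernel of $N$ in $Q/H$, which proves $r_i\ge d$. With $Q'=Q\cap K_i$, we obtain
\begin{align*}
d&\le\nu\big((Q'+H)/H\big)+\nu\big(Q/(Q'+H)\big)\\
&\le\dim C_iK_i+\nu(\bar R_i)\le\dim C_iK_i+\sigma_i .
\end{align*}
The second inequality uses the injectivity of $C_i$ just shown and the embedding
of $Q/Q'$ in $\bar R_i$. The third is (\ref{null0}) for $U=\{i\}$. This proves
(\ref{excess}).

\emph{Step 6: counting.} Let $\F_U$ consist of the $s\in\F$ in which all agents
outside $U$ are silent, and define
\begin{align*}
\varphi(U)=\sigma(U)-\dim(\F_U\cap\ker X).
\end{align*}
By (\ref{silent}), $\F_\emptyset=\{0\}$. Hence restriction to the blocks in $U$
embeds $\F_U$ in $\ker\bar M_{UU}$. Using (\ref{null0}) and $X\F=\R^d$, we find
\begin{align}
\varphi\ge0,\qquad\varphi(\emptyset)=0,\qquad\varphi([m])=d.\label{phi}
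\end{align}

Let $U$ be non-dominating, and for $\mathsf P_1$ assume $l\in U$. Applying
(\ref{silent}) at an agent outside $U\cup\partial U$ gives $\F_U\subseteq\ker X$.
Consider the states supported on $U\cup\partial U$. Impose the $k_i$ selected
equations at each agent of this set, and require the agents of $\partial U$ to be
silent. Every remaining agent has zero state and only silent neighbors, so its
equations hold automatically. The solutions therefore lie in $\F_U$, and
\begin{align*}
\dim\F_U\ge\sigma(U)+\sigma(\partial U)-\bar r(\partial U).
\end{align*}
By (\ref{excess}), this yields
\begin{align}
\varphi(U)\le e(\partial U).\label{key}
\end{align}

\emph{Step 7: conclusion.} For (i), note that $\F_U\cap\F_{U'}=\F_{U\cap U'}$ and
$\F_U+\F_{U'}\subseteq\F_{U\cup U'}$. The same relations hold after intersecting
each space with $\ker X$, so $\varphi$ is submodular. Then
$\hat\varphi(U)=\min_{U'\supseteq U}\varphi(U')$ is integer-valued, nondecreasing
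and submodular. By (\ref{phi}), $\hat\varphi(\emptyset)=0$ and
$\hat\varphi([m])=d$.

Following the greedy rule of \cite{edmonds}, put
$a_i=\hat\varphi([i])-\hat\varphi([i-1])\ge0$, so that $a([m])=d$. For $i\in U$,
submodularity gives
\begin{align*}
a_i\le\hat\varphi(U\cap[i])-\hat\varphi(U\cap[i-1]).
\end{align*}
Summing over $i\in U$ gives $a(U)\le\hat\varphi(U)\le\varphi(U)$. With
(\ref{excess}) and (\ref{key}), this is (C0).

For (ii), part (i) already gives $e_i\ge0$ for all $i$. Let $U\ni l$ be
non-dominating. Since $X=X_l$, restriction embeds $\F_U\cap\ker X$ in
$\ker A_{UU}$. By (\ref{null1}) and (\ref{key}), $d\le\varphi(U)\le e(\partial U)$.
This is (C0) with $a_l=d$, that is, (C1). \QEDB

\medskip
\textit{Proof of Corollary~\ref{cor}}: If $l$ is adjacent to all other agents, no
vertex cut avoids it. Otherwise $\N_l$ is such a cut. With (C1), this gives the
first part of (a), and (b). If $e=0$ and $a_j>0$, then (\ref{cut}) forces $\{j\}$ to
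be dominating. Conversely, if $\{j\}$ is dominating, then $a_j=d$ satisfies
(\ref{cut}). This completes (a).

For (c), let $D=\{l\}\cup\{i:r_i\ge2d\}$. Condition (C1) says that $D$ meets every
vertex cut. If $D$ is connected and dominating, deleting agents outside $D$ leaves
a connected graph, so (C1) holds. If $D$ is disconnected, its complement is a
vertex cut. If $D$ does not dominate $j$, the complement of $D\cup\{j\}$ is a vertex
cut. This proves the equivalence. The cheapest lengths for a given $D$ assign two
vectors to each agent of $D\setminus\{l\}$ and one to every other agent, for a total
of $m-1+|D|$. \QEDB

\end{document}
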